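# Efficiency of the empirical and trimmed empirical distributions for ergodic diffusion: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

A scalar ergodic diffusion with unknown trend is observed on $[0,T]$ from a fixed initial value, and its stationary distribution function is estimated at one point. For positive Fisher information and the loss $|u|^p$, $p\ge2$, we give a necessary and sufficient condition for the empirical distribution function to attain the local minimax bound. A weaker condition is necessary and sufficient for the bound to be attainable at all, and it is then attained by deleting the longest excursion from the path. We also allow the information to vanish. On one-sided vicinities with an integrable weight we find the order of the minimax mean square error and, if the truncated inverse information varies slowly, its exact constant. The same trimmed estimator attains both.

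*Keywords:* diffusion process; excursion; minimax bound; nonparametric estimation; trimming.

## 1. Introduction

We study the estimation, at a fixed point $x$ and as $T\to\infty$, of the stationary distribution function of the process
$$dX_t=S(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\quad 0\le t\le T.\tag{1}$$
Kutoyants (1997) proved a local minimax bound for this problem and showed that the empirical distribution function (EDF) attains it for the loss $|u|^p$. His bound requires a positive Fisher information $I_*$. His efficiency theorem also requires two moment conditions of order $p_*>p$, a uniform law of large numbers and continuity of the information. Efficiency was later established for sup-norm losses (Negri 1998), for integrated squared error (Kutoyants and Negri 2002) and for general moments (Kutoyants and Yoshida 2007). For related problems see Kutoyants (2004), Aeckerle-Willems and Strauch (2018) and Nickl and Ray (2020). These efficiency theorems give sufficient conditions and concern the rate $T^{1/2}$.

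More is known about the EDF under a single trend. Van der Vaart and van Zanten (2005) showed that $I_*>0$ is the exact condition for its Donsker theorem on compact sets. Limit laws with other normalizations were found by Cattiaux *et al.* (2012) and Béthencourt (2021), and polynomial deviation bounds by Löcherbach *et al.* (2011). These works do not compare the EDF with other estimators. Here we determine exactly when the EDF is efficient for $|u|^p$, $p\ge2$, and when any estimator is. We also extend the minimax bound to $I_*=0$.

The function $\sigma$ is known, positive and Lipschitz. The trend belongs to the class $\Theta$ of locally Lipschitz functions with
$$G(S)=\int_{-\infty}^{\infty}\sigma(y)^{-2}\exp\Big(2\int_0^y\frac{S(v)}{\sigma(v)^2}\,dv\Big)dy<\infty .$$
Let $f$ be the integrand divided by $G(S)$, let $F$ be its distribution function, and let $\xi$ have law $F$. Put
$$s(y)=2\Big|\int_x^y\frac{dv}{\sigma(v)^2f(v)}\Big| .$$
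By the Cauchy–Schwarz inequality, $s(y)\ge2(\int_x^y dv/\sigma)^2\to\infty$ as $|y|\to\infty$. Hence $X$ is ergodic with stationary law $F$. We estimate $\vartheta=F(x)$. Define
$$J(T)=4\int_{\{s(y)\le T\}}\frac{F(y\wedge x)^2\{1-F(y\vee x)\}^2}{\sigma(y)^2f(y)}\,dy,\qquad \varphi_T=\Big(\frac{J(T)}T\Big)^{1/2}.\tag{2}$$
The information is $I_*=I_*(S)=1/J(\infty)$. We shall use two conditions, the second for $0\le a<1$:

**(SV)** $J(2T)/J(T)\to1$ as $T\to\infty$.

**(K$_a$)** $F(y)\{1-F(y)\}\,s(y)^a\to0$ as $|y|\to\infty$.

If $I_*>0$, then (SV) holds and $\varphi_T\sim(TI_*)^{-1/2}$.

Let $\Gamma$ be the longest connected component of $\{t\in(0,T):X_t\ne x\}$, the first one in case of a tie. The EDF and the *trimmed EDF* are
$$\hat\vartheta_T=\frac1T\int_0^T\chi_{\{X_t<x\}}\,dt,\qquad \tilde\vartheta_T=\frac1{T-|\Gamma|}\int_{[0,T]\setminus\Gamma}\chi_{\{X_t<x\}}\,dt,$$
with $\tilde\vartheta_T=1/2$ if $|\Gamma|=T$. Neither has a tuning parameter.

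The main result is Theorem 2, which treats $I_*>0$ and $p\ge2$. The EDF is efficient for $|u|^p$ if and only if the least confining trend of some vicinity of $S$ has positive information and satisfies (K$_{p/(p+2)}$). An efficient estimator exists if and only if the same holds with (K$_{(p-2)/p}$), and then $\tilde\vartheta_T$ is efficient. So trimming gains two moments, and no estimator gains more.

Theorems 1 and 3 drop the assumption $I_*>0$. On one-sided vicinities with an integrable weight, the minimax mean square error has order $\varphi_T^2$ for every $S\in\Theta$, and under (SV) its constant is one. The trimmed EDF attains both, whereas the EDF may lose a factor of two or have the wrong rate.

Deleting extreme terms from a sum is a classical device (Mori 1976). Truncation of long regeneration cycles appears in Bertail *et al.* (2015) and Banerjee and Alquier (2026). Conditions like (K$_a$) occur in the theory of weak Poincaré inequalities (Barthe *et al.* 2005), and a truncated integral like (2) normalizes Béthencourt's critical limit theorem.

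## 2. Lower bound

Fix $S\in\Theta$ and a locally Lipschitz weight $w$ with $0<w\le1$. Perturbations $H$ of the trend are locally Lipschitz, and the index $H$ refers to the trend $S+H$. Introduce the vicinities
$$U_\delta=\{H:|H|\le\delta w\},$$
$$U_\delta^+=\{H:\ H(y)\operatorname{sgn}(y-x)\le\delta w(y)\text{ for all }y,\quad |H(y)|\le\delta w(y)\text{ for }|y-x|\le1/\delta\}.$$
The choice $w\equiv1$ gives the uniform balls $U_\delta$ of Kutoyants (1997). The larger set $U_\delta^+$ restricts the trend at infinity from one side only, as the usual recurrence conditions do. For both sets the least confining trend is
$$S_\delta(y)=S(y)+\delta w(y)\operatorname{sgn}(y-x).$$
It has a jump at $x$, but it defines a regular diffusion to which the notation above applies.

We assume throughout that $G(S_\delta)<\infty$ for small $\delta$, and consider only such $\delta$. For $w\equiv1$ this corresponds to Kutoyants's condition $S\in\Theta_*$. It holds for every $S\in\Theta$ if the weight is *integrable*, by which we mean $\int w\sigma^{-2}dy<\infty$.

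A loss $\ell$ is symmetric, non-decreasing on $\mathbb R_+$ and continuous at zero, with $\ell(0)=0$. The variable $\zeta$ is standard normal, and infima are over all estimators.

**Theorem 1.** *Let $S\in\Theta$.*

*(i) There is $c>0$, depending only on $\vartheta$, such that*
$$\liminf_{T\to\infty}\ \inf_{\vartheta_T}\ \sup_{H\in U_\delta^+}\mathbf P_H\{|\vartheta_T-\vartheta_H|\ge c\varphi_T\}\ge c .$$

*(ii) Under (SV), for every loss $\ell$,*
$$\liminf_{T\to\infty}\ \inf_{\vartheta_T}\ \sup_{H\in U_\delta^+}\mathbf E_H\,\ell\{(\vartheta_T-\vartheta_H)/\varphi_T\}\ge\mathbf E\,\ell(\zeta).$$

We need some standard facts on excursions (Rogers and Williams 1987, Chapter VI; Pitman and Yor 2003). Let $\tau$ be the hitting time of $x$, and $\mathbf P^y$ the law of the process started at $y$. Let $L_t$ be the semimartingale local time at $x$ divided by $\sigma(x)^2f(x)$, and put $\Lambda_l=\inf\{t:L_t>l\}$.

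The excursions from $x$, indexed by $L$, form a Poisson point process independent of the path up to $\tau$. Its characteristic measure is $n=n_-+n_+$, where $n_-$ and $n_+$ carry the downward and upward excursions. Under $n$, an excursion $e$ of duration $D$ is strong Markov with the transitions of $X$ killed at $x$, and
$$n\Big(\int_0^D\chi_{\{e_t<y\}}dt\Big)=F(y),\qquad n(e\text{ reaches }y)=\frac1{s(y)}.\tag{3}$$

Let $h$ equal $h_-=1-\vartheta$ on downward excursions and $h_+=-\vartheta$ on upward ones. Then $n(D)=1$, $n(hD)=0$ and $L_t/t\to1$. Put $\nu_\pm(t)=n_\pm(D>t)$ and $Q_\pm(t)=\int_t^\infty\nu_\pm(u)du$, and write $\nu$ and $Q$ for the sums over both signs. The Markov property and (3) give
$$Q_\pm(t)=\int_{\pm(y-x)>0}\mathbf P^y(\tau>t)\,dF(y),\qquad \frac{\mathbf P^y(\tau>t)}{s(y)}\uparrow\nu_\pm(t)\quad\text{as }y\to x\pm .\tag{4}$$
Finally put $b=b_T=T\varphi_T$ and
$$V(t)=2\sum_\pm h_\pm^2\int_0^tQ_\pm(u)\,du=n\big[h^2\{(D\wedge t)^2+2t(D-t)^+\}\big].$$
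The function $V$ is concave, and
$$tQ(t)+n\{(D\wedge t)^2\}\le CV(t),\qquad t\nu(t)\le2Q(t/2).\tag{5}$$
The next lemma, proved in the Appendix, relates these quantities to the coefficients.

**Lemma 1.** *(i) We have $b\to\infty$ and $b=o(T)$. The ratio of $V(b)$ to $J(T)=b^2/T$ lies between positive constants depending only on $\vartheta$.*

*(ii) Under (SV), $V$ is slowly varying, $V(b)\sim J(T)$ and $tQ(t)+t^2\nu(t)=o(V(t))$. In particular, $Tb^{-1}n(D;D>\varepsilon b)\to0$ for each $\varepsilon>0$.*

*(iii) Let $0<a<1$. Then $F(1-F)=o(s^{-a})$ at $\pm\infty$ if and only if $\nu_\pm(t)=o(t^{-1/(1-a)})$. The same holds with $O$ in place of $o$.*

We also use the following criterion (Jacod and Shiryaev 2003, Section VII.3). Centred pure jump Lévy processes with Lévy measures $\Pi_T$ converge in law to $v^{1/2}W$ in the Skorokhod space if
$$\int_{|u|>\varepsilon}|u|\,\Pi_T(du)\to0\ \text{ for all }\varepsilon>0,\qquad\int_{|u|\le1}u^2\,\Pi_T(du)\to v.\tag{6}$$

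**Proof of Theorem 1.** As usual, we restrict the supremum to a parametric family. Ours is a Doob transform that tilts the excursion durations exponentially.

Take $\lambda_-,\lambda_+\ge0$, and let $\lambda$ equal $\lambda_-$ below $x$ and $\lambda_+$ above $x$. Put
$$g(y)=\mathbf E^ye^{-\lambda(y)\tau},\qquad H_\lambda=\sigma^2g'/g .$$
On each side of $x$, the function $g$ is positive and monotone and solves $(\sigma^2fg')'=2\lambda fg$. Since $g$ is bounded and $s(\pm\infty)=\infty$, the function $\sigma^2fg'$ vanishes at $\pm\infty$. For $y>x$ it therefore equals $-2\lambda_+\int_y^\infty g\,dF$, and similarly for $y<x$. Hence
$$-2\lambda_+\frac{1-F}f\le H_\lambda\le0\ \text{ on }(x,\infty),\qquad 0\le H_\lambda\le2\lambda_-\frac Ff\ \text{ on }(-\infty,x).$$

For small $\lambda$, the function $H_\lambda$ thus satisfies the inequalities defining $U_\delta^+$. Its jump at $x$ does no harm. Indeed, the functions $H_\lambda(y)\min(1,j|y-x|)$ belong to $U_\delta^+$. As $j\to\infty$ with $T$ fixed, the corresponding values of $\vartheta$ converge to $\vartheta_\lambda$, and the laws on $[0,T]$ converge to $\mathbf P_\lambda$ in total variation, because the Kullback divergences tend to zero by bounded convergence. So we may use $H_\lambda$ itself in (i), after decreasing $c$, and in (ii) for bounded Lipschitz losses. Other losses follow by approximation from below.

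By the Girsanov and Itô–Tanaka formulas, the density of $\mathbf P_\lambda$ on $[0,t]$ is
$$\frac{g(X_t)}{g(x_0)}\exp\Big(L_t\,\mathbf E\{\lambda(\xi)g(\xi)\}-\int_0^t\lambda(X_u)\,du\Big),$$
and $\mathbf E\{\lambda(\xi)g(\xi)\}=n(1-e^{-\lambda D})$ by (3). Let $A_l^\pm$ be the total durations of the upward and downward excursions up to local time $l$. The time $\Lambda_l$ is finite under both laws, and the density at this time is
$$Z=\frac{e^{-\lambda(x_0)\tau}}{g(x_0)}\exp\{l\,n(1-e^{-\lambda D})-\lambda_-A_l^--\lambda_+A_l^+\}.\tag{7}$$
Thus, under $\mathbf P_\lambda$, the $A^\pm$ are subordinators with means $n_\pm(De^{-\lambda D})$ per unit of $l$. The ergodic theorem gives
$$\vartheta_\lambda-\vartheta=-\frac{n\{hD(1-e^{-\lambda D})\}}{n(De^{-\lambda D})}.\tag{8}$$

Choose $l\sim T$ such that $\mathbf P(\Lambda_l\ge T)\to1$. The alternatives below are contiguous to $\mathbf P$, so it suffices to bound the risk of estimators based on the path up to $\Lambda_l$.

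(i) Since $V(b)\le2n\{h^2D(D\wedge b)\}$, one of the two sides satisfies $h_\pm^2n_\pm\{D(D\wedge b)\}\ge V(b)/4$. Take $\lambda=1/b$ on this side and $\lambda=0$ on the other. By (5), (7), (8) and Lemma 1(i),
$$|\vartheta_\lambda-\vartheta|\ge(1-e^{-1})\frac{V(b)}{4b}\ge c_1\varphi_T,\qquad \mathbf EZ^2=\{1+o(1)\}\exp\big[l\,n\{(1-e^{-\lambda D})^2\}\big]\le C_1 .$$
The event $B=\{|\vartheta_T-\vartheta|\ge c_1\varphi_T/2\}$ satisfies $\mathbf P_\lambda(B)^2\le C_1\mathbf P(B)$. So either $\mathbf P(B)\ge1/(4C_1)$ or $\mathbf P_\lambda(B^c)\ge1/2$. On $B^c$ we have $|\vartheta_T-\vartheta_\lambda|>c_1\varphi_T/2$, and (i) follows.

(ii) Passing to subsequences, assume that $2Tb^{-2}\int_0^bQ_\pm\to v_\pm$. Lemma 1(ii) gives $\sum h_\pm^2v_\pm=1$. By (6), the independent variables $Y_\pm=(A_l^\pm-\mathbf EA_l^\pm)/b$ converge in law to $\mathcal N(0,v_\pm)$. For $\theta>0$,
$$\kappa_\pm(\theta)\equiv l\,n_\pm\Big(e^{-\theta D/b}-1+\frac{\theta D}b\Big)=\frac{l\theta^2}{b^2}\int_0^\infty e^{-\theta u/b}Q_\pm(u)\,du\to\frac{\theta^2v_\pm}2,$$
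because the range $u>\varepsilon b$ contributes $O(TQ(\varepsilon b)/b)=o(1)$. By convexity, $\kappa_\pm'(\theta)\to\theta v_\pm$.

Fix $k>0$. For $|t|\le k$ take $\lambda_\pm=\theta_\pm/b$ with $\theta_\pm=k-th_\pm>0$. Then (7) and (8) yield
$$\log Z=-\sum_\pm\Big(\theta_\pm Y_\pm+\frac{\theta_\pm^2v_\pm}2\Big)+o_{\mathbf P}(1),\qquad\frac{\vartheta_\lambda-\vartheta}{\varphi_T}\to t-t_0,$$
where $t_0=k\sum h_\pm v_\pm$. In the limit experiment one observes independent $Y_\pm\sim\mathcal N(-\theta_\pm v_\pm,v_\pm)$. The statistic $\sum h_\pm Y_\pm$ is sufficient for $t$ and has law $\mathcal N(t-t_0,1)$.

The limiting densities have mean one, so the densities $Z$ are uniformly integrable. Hence, for each finitely supported prior on $[-k,k]$ and each bounded Lipschitz loss, the Bayes risk converges to that for a normal mean with unit variance. The supremum of the latter over $k$ and the priors is $\mathbf E\ell(\zeta)$. □

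When $I_*>0$, the bound in (ii) already holds on $U_\delta$. This follows from a fact established in the proof of Theorem 1 of Kutoyants (1997); see also Kutoyants and Yoshida (2007, Section 2).

**(L)** For $S\in\Theta$ and Lipschitz $\psi$ with compact support, the family $S+t\psi\sigma^2$ is locally asymptotically normal at $t=0$, with information $I_\psi=\mathbf E\psi(\xi)^2\sigma(\xi)^2$. Along it, $\vartheta$ has derivative $-2\int\psi(y)F(y\wedge x)\{1-F(y\vee x)\}dy$. The infimum of $I_\psi$ over those $\psi$ for which this derivative equals one is $I_*$.

The last assertion is $L^2$ duality and also holds if $I_*=0$. We use Kutoyants's notion of efficiency, with an upper limit in $T$.

**Definition.** Let $I_*>0$. An estimator $\vartheta_T^*$, not depending on $\delta$, is *locally asymptotically minimax* (LAM) for $\ell$ if
$$\lim_{\delta\to0}\limsup_{T\to\infty}\sup_{H\in U_\delta}\mathbf E_H\,\ell\{T^{1/2}(\vartheta_T^*-\vartheta_H)\}=\mathbf E\,\ell(\zeta I_*^{-1/2}).$$

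Local asymptotic normality does not detect one obstacle to this equality: the process may leave $x$ early and not return before time $T$. The next bound measures the cost of this event.

**Lemma 2.** *Let $H\ge0$ be Lipschitz and not identically zero, with compact support in $(-\infty,x)$. Put $\varepsilon=|\vartheta_H-\vartheta|/3>0$. For every $B>0$ there is $z>0$ such that, for all large $T$ and all estimators,*
$$\mathbf P_H\{|\vartheta_T-\vartheta_H|>\varepsilon\}+z\,\mathbf P\{|\vartheta_T-\vartheta|>\varepsilon\}\ge B\nu_+(T).$$
*The symmetric statement holds for $\nu_-$.*

**Proof.** Let $Z_t$ be the density of $\mathbf P_H$ with respect to $\mathbf P$ on $[0,t]$. The left-hand side is at least $\mathbf P_H(Z_T\le z)$. The process $Z$ is constant during upward excursions, and at most one excursion longer than $T$ starts in $[0,T]$. The compensation formula therefore gives
$$\mathbf P_H(Z_T\le z)\ge\nu_{H,+}(T)\,\mathbf E_H\int_0^T\chi_{\{Z_t\le z\}}\,dL_{H,t}.$$
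By (4), $\nu_{H,+}=\nu_+f_H(x)/f(x)$. The expectation increases to infinity as $z,T\to\infty$. □

## 3. Empirical distribution function and its trimmed version

We first record how the vicinities depend on $\delta$. An index $\delta$ refers to the trend $S_\delta$. Put
$$\gamma_\delta=\sup_{H\in U_\delta^+}\max_\pm\frac{f_H(x)h_{H,\pm}^2}{f_\delta(x)h_{\delta,\pm}^2}.$$

**Lemma 3.** *(i) The number $\gamma_\delta$ is finite and tends to one as $\delta\to0$.*

*(ii) Positive information and (K$_a$) each pass from $S_\delta$ to $S_{\delta'}$ for $0\le\delta'<\delta$. If $I_*(S_\delta)>0$, then $I_*(S_{\delta'})\to I_*$ as $\delta'\to0$.*

*(iii) If $S$ satisfies (K$_a$) and $F_\delta(1-F_\delta)s_\delta^a$ is bounded, then $S_{\delta/2}$ satisfies (K$_a$).*

*(iv) If $w$ is integrable, then $c_\delta^{-6}J\le J_\delta\le c_\delta^6J$, where $c_\delta=\exp(2\delta\int w\sigma^{-2})$. In this case each of (SV) and (K$_a$) holds for $S_\delta$ if and only if it holds for $S$.*

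The proof is in the Appendix.

From here to the end of the proof of Lemma 5, the symbols $n,\nu,Q,V,b,\varphi_T$ refer to $S_\delta$. The observed process has trend $S+H$ with $H\in U_\delta^+$, and $L,\Lambda$ are normalized for this trend. Constants do not depend on $H$ or $T$.

The comparison theorem, applied on each side of $x$, gives $\mathbf P_H^y(\tau>t)\le\mathbf P_\delta^y(\tau>t)$. By (4),
$$\nu_{H,\pm}\le\frac{f_H(x)}{f_\delta(x)}\nu_\pm\le C\nu_\pm,\qquad\mathbf P_H(\tau>t)\le C\nu(t).\tag{9}$$
Let $D_r$ and $h_r$ be the duration and the value of $h_H$ for the excursion with index $r>0$. Put $D_0=\tau$ and $M_l=\sum_{0<r\le l}h_rD_r$. Then $M$ is a centred Lévy process.

**Lemma 4.** *Let $S_\delta$ satisfy (SV). Every sequence $T\to\infty$, $H=H_T\in U_\delta^+$, has a subsequence along which $(\hat\vartheta_T-\vartheta_H)/\varphi_T$ and $(\tilde\vartheta_T-\vartheta_H)/\varphi_T$ converge in law to $\mathcal N(0,v)$ for some $v\le\gamma_\delta$.*

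**Proof.** By (9) and Lemma 1(ii),
$$Tb^{-1}n_H(D;D>\varepsilon b)\to0,\qquad\limsup Tb^{-2}n_H\{h_H^2(D\wedge b)^2\}\le\gamma_\delta .$$
By (6), the process $M_{Tu}/b$ converges along a subsequence to $v^{1/2}W_u$. In the same way $(\Lambda_{Tu}-Tu)/b$ is tight, so $L_T/T\to1$ in probability. Moreover, $\max_{0\le r\le2T}D_r=o_{\mathbf P}(b)$. It remains to note that
$$|T(\hat\vartheta_T-\vartheta_H)-M_{L_T}|\le\tau+D_{L_T},\qquad T|\tilde\vartheta_T-\hat\vartheta_T|\le|\Gamma|.\qquad\square$$

**Lemma 5.** *Consider the variables $\hat u=|\hat\vartheta_T-\vartheta_H|/\varphi_T$ and $\tilde u=|\tilde\vartheta_T-\vartheta_H|/\varphi_T$ under $\mathbf P_H$, for $T\ge1$ and $H\in U_\delta^+$.*

*(i) The expectations $\mathbf E_H\tilde u^2$ are bounded.*

*(ii) If $S_\delta$ satisfies (SV), then $\hat u^p$ is uniformly integrable for $p<2$, and $\tilde u^p$ for $p<4$.*

*(iii) Let $I_*(S_\delta)>0$ and $p\ge2$. Then $\hat u^p$ is uniformly integrable if $\nu(t)=o(t^{-1-p/2})$, and $\tilde u^p$ is uniformly integrable if $\nu(t)=o(t^{-p/2})$.*

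**Proof.** We may take $T$ so large that $1\le b\le T/4$.

*Step 1: the local time.* By (9) there is $d$ such that $Q_H(d)\le1/4$ for all $H$. Then $n_H(D\wedge d)\ge3/4$ and $n_H\{(D\wedge d)^2\}\le d$. For $\mu=1/(4d)$ this gives $n_H(1-e^{-\mu D})\ge5\mu/8$. So $\exp(5\mu r/8-\mu\Lambda_r)$ is a supermartingale, and
$$\mathbf P_H\{\Lambda_r\le r/2\text{ for some }r\ge l\}\le e^{-\mu l/8}.\tag{10}$$
Thus $\{L_T>2T\}$ has exponentially small probability. As $\hat u,\tilde u\le CT^{1/2}$, we may work on $\{L_T\le2T\}$.

*Step 2: truncation at $b$.* Let $N$ be the number of $r\in[0,2T]$ with $D_r>b$. Let $\eta_1\ge\eta_2$ be the two largest of the numbers $(D_r\wedge T)\chi_{\{D_r>b\}}$, $0\le r\le2T$. Put
$$\Sigma=\sup_{l\le2T}\Big|\sum_{0<r\le l}h_r(D_r\wedge b)\Big| .$$
Cut the length of each component of $\{t\in(0,T):X_t\ne x\}$ at $b$, and treat the first, the last and the longest component separately. This gives
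$$T|\hat\vartheta_T-\vartheta_H|\le\Sigma+2b+N\eta_1,\qquad(T-|\Gamma|)\,|\tilde\vartheta_T-\vartheta_H|\le\Sigma+3b+N\eta_2 .\tag{11}$$
By (5), (9) and Lemma 1(i), the sum defining $\Sigma$ has mean $O(TQ(b))=O(b)$ and variance $O(b^2)$. Its jumps are at most $b$. The Doob and Rosenthal inequalities show that every moment of $\Sigma/b$ is bounded.

Let $u\ge b$. Up to local time $2T$, let $N'$ and $N''$ count the excursions with durations in $(b,u]$ and $(u,\infty)$. These are independent Poisson variables, independent of $\tau$. Their means are bounded, since $T\nu(b)\le C$. We have $N\le1+N'+N''$, and $\eta_j>u$ implies $N''+\chi_{\{\tau>u\}}\ge j$. With (9) this gives $\mathbf E_H(N^p;\eta_j>u)\le C\{T\nu(u)\}^j$. Hence, for $p>0$ and $j=1,2$,
$$\mathbf E_H(N\eta_j/b)^p\le C\rho_j,\qquad\rho_j\equiv b^{-p}\int_0^Tu^{p-1}\{T\nu(u\vee b)\}^j\,du.\tag{12}$$
This controls $\hat u$, and also $\tilde u$ on $\{|\Gamma|\le T/2\}$.

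*Step 3: the event $|\Gamma|>T/2$.* Let $p\ge2$. The probability that $\tau>T/2$ is at most $C\nu(T/2)$. Otherwise $\Gamma$ belongs to an excursion with some index $l\in(0,2T]$ and $D_l>T/2$. Remove this point from the Poisson process. Then $\tilde\vartheta_T$ is the EDF of the resulting path at a time not smaller than the value of $\Lambda_l$ for that path. By Mecke's formula for Poisson processes, this case contributes to $\mathbf E_H|\tilde\vartheta_T-\vartheta_H|^p$ at most
$$\nu_H(T/2)\int_0^{2T}\mathbf E_H\Delta_l^p\,dl,\qquad\Delta_l=\sup_{t\ge\Lambda_l}|\hat\vartheta_t-\vartheta_H|\le1 .$$

The EDF is monotone in time during each excursion. Hence, outside the event in (10),
$$\Delta_l\le2\tau/l+2\sup_{r\ge l}|M_r|/r .$$
Write $M=M'+M''$, the compensated sums of $h_r(D_r\wedge l)$ and $h_r(D_r-l)^+$. Both $M'_r/r$ and $M''_r/r$ are reversed martingales. The maximal inequalities and Rosenthal's inequality give
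$$\mathbf E_H\sup_{r\ge l}\Big|\frac{M'_r}r\Big|^p\le C\Big(\frac{V(l)}l\Big)^{p/2}+Cl^{1-p}n\{(D\wedge l)^p\},\qquad\mathbf P_H\Big\{\sup_{r\ge l}\Big|\frac{M''_r}r\Big|>z\Big\}\le\frac{CQ(l)}z .$$
Integrate the last bound against $pz^{p-1}dz$ over $(0,1)$, and use $\mathbf E_H(\tau\wedge l)^p\le Cn\{(D\wedge l)^p\}$. For $l\ge1$ we obtain
$$\mathbf E_H\Delta_l^p\le C\{V(l)/l\}^{p/2}+Cn\{D(1\wedge D/l)^{p-1}\}.$$
For $p=2$ the last term is $O(V(l)/l)$. For $p>2$ its integral over $(0,2T)$ is at most $Cn\{D(D\wedge T)\}\le CV(T)$. So the event $|\Gamma|>T/2$ contributes at most $C\beta$ to $\mathbf E_H\tilde u^p$, where
$$\beta=\varphi_T^{-p}\,\nu(T/2)\Big[V(T)+\int_1^{2T}\{V(l)/l\}^{p/2}dl\Big].$$

*Step 4: conclusion.* For (i) we show that $\rho_2$ and $\beta$ are bounded when $p=2$. By (5),
$$\int_b^Tu\nu(u)^2du\le2Q(b/2)Q(b)\le C\varphi_T^2,$$
so $\rho_2\le C$. The function $V(l)/l$ is bounded and non-increasing, so the bracket in $\beta$ is at most $Cb+CTV(b)/b\le Cb$. Also $T\nu(T/2)\le4Q(b)\le C\varphi_T$. Thus $\beta\le C$.

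For uniform integrability it suffices that $\rho_1\to0$ in the case of $\hat u^p$, and that $\rho_2+\beta\to0$ in the case of $\tilde u^p$. In the second case we may assume $p>2$.

Under (SV), Lemma 1(ii) and Potter's bound give $T\nu(zb)\le o(1)z^{\varepsilon-2}$ uniformly in $z\ge1$, for each $\varepsilon>0$. Hence $\rho_j\to0$ for $p<2j$. For $p>2$ the integral in $\beta$ stays bounded, so
$$\beta\le CT^{p/2}\nu(T/2)V(T)\le CT^{p/2-2}V(T)^2 .\tag{13}$$
This proves (ii).

In (iii), $V$ and $u^2\nu(u)$ are bounded, $\int_0^\infty u\nu(u)du<\infty$, and $b$ has order $T^{1/2}$. Thus
$$\rho_j\le o(1)+CT^{j-p/2}\int_b^Tu^{p-1}\nu(u)^j\,du .$$
If $p=2j$, the last term is at most $C\int_b^\infty u\nu(u)du\to0$. If $p>2j$, the hypotheses make it $o(1)$ for $j=1$ and $O(T^{2-p/2}\log T)$ for $j=2$. The case $p<2j$ is covered by (ii). Finally, $\beta\to0$ by the first inequality in (13). □

Unmarked symbols now refer to $S$ again.

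**Theorem 2.** *Let $I_*>0$ and $\ell(u)=|u|^p$ with $p\ge2$.*

*(i) The EDF is LAM if and only if, for some $\delta>0$, the trend $S_\delta$ has positive information and satisfies (K$_{p/(p+2)}$).*

*(ii) A LAM estimator exists if and only if, for some $\delta>0$, the trend $S_\delta$ has positive information and satisfies (K$_{(p-2)/p}$). In that case the trimmed EDF is LAM.*

*For an integrable weight, the two criteria reduce to (K$_{p/(p+2)}$) and (K$_{(p-2)/p}$) for $S$ itself.*

**Proof.** Let $a$ be the exponent in the criterion under consideration. By Lemma 1(iii), (K$_a$) means $\nu(t)=o(t^{-1-p/2})$ in (i) and $\nu(t)=o(t^{-p/2})$ in (ii). For $p=2$ in (ii), both (K$_0$) and $\nu(t)=o(1/t)$ always hold.

*Sufficiency.* By Lemma 3(ii), the criterion holds for all smaller $\delta$. For the relevant estimator $\vartheta_T^*$, Lemmas 4 and 5(iii) give
$$\limsup_{T\to\infty}\sup_{H\in U_\delta^+}T^{p/2}\mathbf E_H|\vartheta_T^*-\vartheta_H|^p\le\{\gamma_\delta/I_*(S_\delta)\}^{p/2}\,\mathbf E|\zeta|^p .$$
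By Lemma 3, the right-hand side tends to $I_*^{-p/2}\mathbf E|\zeta|^p$ as $\delta\to0$. The reverse inequality on $U_\delta$ follows from (L) and the Hájek–Le Cam inequality.

*Necessity.* Let $\vartheta_T^*$ be LAM. Its risk is then $O(T^{-p/2})$ uniformly on some $U_\delta$. Hence
$$\mathbf P_H\{|\vartheta_T^*-\vartheta_H|>\varepsilon\}=O(T^{-p/2})\qquad(H\in U_\delta,\ \varepsilon>0).\tag{14}$$
We claim that at the centre
$$\mathbf P\{|\vartheta_T^*-\vartheta|>\varepsilon\}=o(T^{-p/2}).\tag{15}$$

Take $\psi_j$ in (L) with derivative one and $I_{\psi_j}\to I_*$, and put $H_{T,t}=tT^{-1/2}\psi_{j(T)}\sigma^2$. If $j(T)\to\infty$ slowly enough, these experiments converge to $\{\mathcal N(t,I_*^{-1}),t\in\mathbb R\}$, we have $T^{1/2}(\vartheta_{H_{T,t}}-\vartheta)\to t$, and each $H_{T,t}$ eventually lies in every ball $U_{\delta'}$.

By the asymptotic representation theorem, any subsequential limit of $T^{1/2}(\vartheta_T^*-\vartheta)$ is a randomized estimator of $t$ in the limit experiment. By Fatou's lemma it is minimax. For the loss $|u|^p$, the only minimax estimator of a real normal mean is the observation itself (Hájek 1972; van der Vaart 1998, Proposition 8.6). So $T^{1/2}(\vartheta_T^*-\vartheta)\Rightarrow\mathcal N(0,I_*^{-1})$ under $\mathbf P$. The upper limit of the $p$th absolute moments does not exceed the normal moment. Hence the $p$th powers are uniformly integrable, which gives (15).

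Now put
$$S'(y)=S(y)+\tfrac12\delta w(y)\operatorname{sgn}(y-x)\min(1,|y-x|).$$
Small compactly supported perturbations of $S'$ remain in $S+U_\delta$. By (L) and the Hájek–Le Cam inequality at $S'$, the bound on the risk forces $I_*(S')>0$. The stationary densities of $S'$ and $S_{\delta/2}$ agree within constant factors, so $I_*(S_{\delta/2})>0$.

Apply Lemma 2 at $S$, with a small fixed $H$. Since $B$ is arbitrary, (14) and (15) give $\nu(T)=o(T^{-p/2})$. Applied at $S'$, Lemma 2 and (14) give the same bound for $S'$ with $O$ in place of $o$.

If $\vartheta_T^*$ is the EDF, we can say more. Let $\varepsilon=\min(\vartheta,1-\vartheta)/3$. An excursion longer than $T$ that starts before $\varepsilon T$ forces $|\hat\vartheta_T-\vartheta|>\varepsilon$. By the compensation formula and Fatou's lemma,
$$\mathbf P\{|\hat\vartheta_T-\vartheta|>\varepsilon\}\ge\nu(T)\,\mathbf EL_{\varepsilon T}\ge\{\varepsilon-o(1)\}T\nu(T).\tag{16}$$
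Hence $\nu(T)=o(T^{-1-p/2})$ for $S$, and the same argument gives $O(T^{-1-p/2})$ for $S'$.

In both cases Lemma 1(iii) shows that $S$ satisfies (K$_a$) and that $F(1-F)s^a$ is bounded for $S'$, hence for $S_{\delta/2}$. By Lemma 3(ii) and (iii), $S_{\delta/4}$ has positive information and satisfies (K$_a$). The last assertion of the theorem is Lemma 3(iv). □

**Remark.** By Lemma 1, positive information implies (K$_{1/2}$). So for an integrable weight, the sole assumption $I_*>0$ makes the EDF LAM for $p=2$ and the trimmed EDF LAM for $2\le p\le4$.

We next show that Theorem 1 is sharp, whether or not $I_*$ vanishes.

**Theorem 3.** *Let $S\in\Theta$ and let $w$ be integrable.*

*(i) For each $\delta>0$, $\sup_{H\in U_\delta^+}\mathbf E_H(\tilde\vartheta_T-\vartheta_H)^2=O(\varphi_T^2)$.*

*(ii) Under (SV), if $\ell(u)\le C(1+|u|^p)$ with $p<4$, then*
$$\lim_{\delta\to0}\limsup_{T\to\infty}\sup_{H\in U_\delta^+}\mathbf E_H\,\ell\{(\tilde\vartheta_T-\vartheta_H)/\varphi_T\}=\mathbf E\,\ell(\zeta).$$
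*The same holds for the EDF if $p<2$.*

*(iii) Under (SV), $\mathbf E(\hat\vartheta_T-\vartheta)^2\sim\varphi_T^2\,V(T)/V(b_T)$.*

**Proof.** Part (i) follows from Lemmas 5(i) and 3(iv). In (ii), Lemmas 3(iv), 4 and 5(ii) bound the upper limit in $T$ by $\mathbf E\ell(c_\delta^3\gamma_\delta^{1/2}\zeta)$, which tends to $\mathbf E\ell(\zeta)$. Theorem 1(ii) gives the reverse inequality.

For (iii), let $M^T$ be the compensated sum of the $h_r(D_r\wedge T)$. By (10) and the law of large numbers, $\mathbf EL_T\sim T$ and $\mathbf EL_T^2=O(T^2)$. The variable $L_T$ is a stopping time for the excursion process, with $\tau$ known at the start. Wald's identity and Lemma 1(ii) give
$$\mathbf E(M^T_{L_T})^2=\mathbf EL_T\cdot n\{h^2(D\wedge T)^2\}\sim TV(T).$$
Further,
$$|T(\hat\vartheta_T-\vartheta)-M^T_{L_T}|\le\tau\wedge T+L_TQ(T)+(D_{L_T}\wedge T)\chi_{\{\tau<T\}}.$$
The first two terms have second moments $O(V(T))$ and $o(V(T)^2)$. For the third, use the compensation formula and the bound $\mathbf E(L_T-L_{(T-u)^+})\le C(1+u\wedge T)$, which follows from the Markov property and (10). Its second moment is at most
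$$Cn\{(D\wedge T)^2+(D\wedge T)^3\}\le CV(T)+C\int_0^Tu^2\nu(u)\,du=o(TV(T)).$$
Thus $\mathbf E(\hat\vartheta_T-\vartheta)^2\sim V(T)/T$, while $\varphi_T^2\sim V(b_T)/T$. □

## 4. Concluding remarks

All the cases above occur in one family. Take $w\equiv1$ and, for $r>1/2$,
$$\sigma(y)=(1+y^2)^{1/3},\qquad S(y)=-\frac{r-1}3\,\frac y{(1+y^2)^{1/3}} .$$
The weight is integrable, $f$ is proportional to $(1+y^2)^{-(r+1)/3}$, and $F(1-F)\sim c\,s^{-(2r-1)/(2r+1)}$. The choice $\sigma\equiv1$, $S(y)=-ry/(1+y^2)$, $w(y)=1/(1+y^2)$ leads to the same exponent.

* For $r>3/2$ we have $I_*>0$. The earlier moment conditions require $p<r-1/2$. By Theorem 2, for $p\ge2$ the EDF is LAM exactly when $p<2r-1$, and the trimmed EDF exactly when $p<2r+1$. For $p\ge2r+1$ no estimator is LAM, although the first family satisfies all the hypotheses of Kutoyants's lower bound.
* For $r=3/2$ we have $J(T)\sim c'\log T$, and so $V(t)\sim2c'\log t$ by Lemma 1(ii). The trimmed EDF attains the minimax mean square error $c'T^{-1}\log T$, and the EDF has asymptotically twice this error. Such a gap between a variance and the variance of the limit law is known for reversible chains (Zhao *et al.* 2010).
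* For $r<3/2$ the minimax mean square error on $U_\delta^+$ has order $T^{-2(2r-1)/(2r+1)}$. By (16) and Lemma 1(iii), the error of the EDF is not $o(T^{-(2r-1)/2})$, so the EDF does not have the optimal rate.

When (SV) fails we obtain only the order of the minimax risk, and its constant remains open. Our results also use the fixed initial value in (1), through the second bound in (9), and they concern one point $x$. The trimmed EDF need not be monotone in $x$, and a version for sup-norm losses would be of interest.

## Appendix

**Proof of Lemma 1.** Put $m_\pm(R)=\mathbf P\{\pm(\xi-x)>0,\ s(\xi)>R\}$. A change of variable gives
$$J(T)=2\sum_\pm h_\pm^2\int_0^Tm_\pm(R)^2\,dR .$$
So $J$ is concave, $J(0)=0$ and $J'\to0$. Hence $b_T$ increases continuously to infinity and $b_T=o(T)$. By concavity, (SV) is equivalent to $TJ'(T)=o(J(T))$.

Let $z>x$ satisfy $s(z)=R$. For $y>x$ the classical formula for the mean hitting time reads $\mathbf E^y\tau=\int_0^{s(y)}m_+$. Thus
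$$\int_x^\infty\mathbf E^{y\wedge z}\tau\,dF(y)=\int_0^Rm_+^2,\qquad\int_x^\infty s(y\wedge z)\,dF(y)=\int_0^Rm_+\le Cb_R .$$
By (4) and the stochastic monotonicity of $\tau$ in the starting point,
$$\mathbf E^y(\tau\wedge t)-t\chi_{\{y>z\}}\le\mathbf E^{y\wedge z}\tau\le\mathbf E^y(\tau\wedge t)+s(y\wedge z)Q_+(t).$$
Integrate with respect to $F$, argue in the same way below $x$, and use (4) and (5). For all $t,R>0$ we get
$$V(t)\le J(R)+CtJ'(R)^{1/2},\qquad J(R)\le V(t)(1+Cb_R/t),\tag{17}$$
where $C$ depends only on $\vartheta$. Taking $R=T$ and $t=b_T$ proves (i), since $TJ'(T)\le J(T)$.

Assume (SV) and let $t=cb_T$ with $c>0$ fixed. The first inequality in (17), with $R=T$, gives $\limsup V(t)/J(T)\le1$. The second, with $R=\varepsilon T$, gives $\liminf V(t)/J(T)\ge(1+C\varepsilon^{1/2}/c)^{-1}$. Hence $V(cb_T)\sim J(T)$ for every $c$, and $V$ is slowly varying. The rest of (ii) follows from $tQ(t)\le C\{V(t)-V(t/2)\}$ and (5).

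For (iii) put $q=a/(1-a)$. By monotonicity, $\nu_+(t)=o(t^{-q-1})$ is equivalent to $Q_+(t)=o(t^{-q})$. By (3),
$$m_+(R)\le n_+(D;\ e\text{ reaches }z)\le Q_+(t)+t/R .$$
Taking $t=\varepsilon R^{1-a}$ shows that $Q_+(t)=o(t^{-q})$ implies $m_+(R)=o(R^{-a})$. Conversely, if $m_+(R)=o(R^{-a})$, then (4) gives
$$Q_+(t)\le\int_x^\infty\min\{1,s(y)\nu_+(t)\}\,dF(y)=\nu_+(t)\int_0^{1/\nu_+(t)}m_+(R)\,dR=o(\nu_+(t)^a).$$
Therefore $(Q_+^{-1/q})'=q^{-1}\nu_+Q_+^{-1/a}\to\infty$, so $Q_+(t)=o(t^{-q})$. The $O$ version and the lower side are proved in the same way. □

**Proof of Lemma 3.** Put $\omega(y)=|\int_x^yw\sigma^{-2}dv|$. Then $f_\delta$ is proportional to $fe^{2\delta\omega}$, and $f_H(y)$ to $f(y)\exp(2\int_x^yH\sigma^{-2}dv)$.

(i) On $U_\delta^+$ the last exponent is bounded near $x$, so $f_H(x)$ is bounded. The exponent is also at most $2\delta\omega$, and it tends to zero at each point as $\delta\to0$, uniformly in $H$. By dominated convergence, $f_H(x)\to f(x)$ and $\vartheta_H\to\vartheta$ uniformly on $U_\delta^+$. The same holds for $S_\delta$.

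(ii) For $y>x$, the integrand of $J_\delta$ is a factor continuous in $\delta$ and independent of $y$, multiplied by
$$\frac1{\sigma(y)^2f(y)}\Big(\int_y^\infty f(v)\,e^{\delta\{2\omega(v)-\omega(y)\}}\,dv\Big)^2 .$$
This expression is non-decreasing in $\delta$, and the case $y<x$ is symmetric. Dominated convergence gives the statements on the information.

On passing from $\delta$ to $\delta'<\delta$, the tail probability at $y$ is multiplied by at most $Ce^{-2(\delta-\delta')\omega(y)}$, and $s(y)$ by at most $Ce^{2(\delta-\delta')\omega(y)}$. Hence
$$F_{\delta'}(1-F_{\delta'})s_{\delta'}^a\le Ce^{-2(1-a)(\delta-\delta')\omega}\,F_\delta(1-F_\delta)s_\delta^a,\tag{18}$$
which gives the statement on (K$_a$).

(iii) On a half-line where $\omega\to\infty$, use (18). On a half-line where $\omega$ is bounded, $f_{\delta/2}$ and $f$ agree within constant factors, so we use (K$_a$) for $S$.

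(iv) Write $c=c_\delta$. Since $c^{-1}\le f_\delta/f\le c$, condition (K$_a$) is unchanged, and
$$J_\delta(T)\le c^5J(cT)\le c^6J(T),\qquad J_\delta'(cT)\le c^4J'(T).$$
These inequalities also hold with $J$ and $J_\delta$ exchanged. So the property $TJ'(T)=o(J(T))$ is unchanged as well. □
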